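\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf A Recombination Criterion for the Likelihood Ratio Method with Product Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the events whose probability can be estimated by a change of measure to independent coordinates. Consider $n$ independent variables with at most $q$ values each, and an arbitrary event. Draw two independent samples conditioned on the event and exchange each coordinate between them with probability $\frac12$. Let $e^{-s}$ be the probability that both samples remain in the event. We prove that the best Cauchy--Schwarz lower bound from a product density misses the logarithm of the probability by at least $s/2$ and at most $O(s\ln(q+qn/s))$. Both orders are attained. For bounded alphabets and Hamiltonians with bounded differences, this also yields a necessary and sufficient condition for the naive mean-field approximation to have error $o(n)$.

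On general standard Borel spaces we prove two equivalences whose constants do not depend on $n$. A distribution is a low-information mixture of nearly product distributions if and only if the mutual information across a random cut is small. Moreover, likelihood ratio bounds from several product densities are polynomially equivalent to bounds from densities with two independent blocks, provided that a small part of the event may be discarded.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ have density $f$, and let $E=\{X\in\sE\}$ be an event of small probability $p$. Most estimates of $p$ compare $f$ with a second density $g$, which we call the \emph{alternative}. Chen \cite{Chen} developed this comparison under the name of the \emph{likelihood ratio} (LR) method. If $f\le\Lambda g$ on $\sE$, then $p\le\Lambda$. If $f/g$ is close to $\Lambda$ on a part of $\sE$ which carries enough of the probability under both densities, then $\Lambda$ gives the exponential order of $p$ (see \cite[Theorems 1 and 3]{Chen}).

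The comparison is informative only if $g$ is simple, and the standard choice is a product density. Several theories give conditions under which this choice succeeds.

\begin{description}
\item[Sums:] For light-tailed summands, the exponential tilt of Cram\'er and Chernoff \cite{Chernoff} gives the correct exponent. For arbitrary i.i.d.\ summands, Hahn and Klass \cite{HK} combine it with a truncation and find the exponent within a factor of two.

\item[Empirical measures:] Csisz\'ar \cite{Csiszar} showed that, for suitable convex constraints, the information projection is the right alternative. Balsubramani \cite{Bal} studies the dependence that conditioning leaves among the coordinates. It can account for the whole exponent when the constraint is not convex.

\item[Nonlinear functions:] Optimization over product densities is known here as the naive mean-field approximation. It is accurate when the gradients of the function form a set of low complexity \cite{CD,Eldan,Austin2,Augeri}, and for Ising models whose interaction matrix has small Frobenius norm \cite{JKR}.

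\item[General distributions:] Austin \cite{Austin} proved that a distribution with small dual total correlation is a mixture of distributions which are close to products in transportation distance.
\end{description}

These conditions are sufficient but not necessary. In this paper we ask exactly which events can be handled by product alternatives.

The answer is a test on two samples. Suppose that $f$ is a product density. Draw $X$ and $Y$ independently from the conditional distribution given $E$, and exchange each coordinate between them with probability $\frac12$. Let $e^{-s}$ be the probability that both new vectors lie in $\sE$. If each coordinate takes at most $q$ values, we show that
\begin{equation}\label{intro}
\frac s2\;\le\;\ln p-\ln\sup_{g\ \rm product}\Big(\int_{\sE}\sqrt{fg}\Big)^2\;\le\;15\,s\Big[3+\ln\Big(q+\frac{qn}{s}\Big)\Big].
\end{equation}
Nothing is assumed about $\sE$. The left inequality is easy. The right one is an inverse theorem: if an event survives recombination, even with very small probability, then a good product alternative exists.

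The proof reduces a statement about $n$ independent coordinates to a statement about two independent blocks, chosen at random. We give two further forms of this reduction, valid on general spaces and free of $n$. One is stated in terms of relative entropy and replaces Austin's sufficient condition by a characterization. The other is stated in terms of pointwise inequalities $f\le\Lambda g$.

Several ingredients have a history. Conditioning on a random set of coordinates to decorrelate the others is the pinning argument of \cite{Montanari,RT}, which is also used in \cite{Austin,JKR}. Conditionally independent copies are a tool of Zhang and Yeung \cite{ZY} and of Tao \cite{Tao}. Our coupling of random sets is modelled on that of Marton \cite{Marton}. The number $e^{-s}$ is the acceptance probability of the quantum product test, applied to the square root of the conditional distribution. The analyses of that test in \cite{HM,SW} allow complex amplitudes, but concern acceptance probabilities above $\frac12$. Inverse theorems for a related swap norm of bounded functions appear in \cite{BKLM}. For rare events the function is unbounded and the acceptance probability may be exponentially small. We know of no earlier bound like (\ref{intro}) in that range.

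Section 2 gives the general principle, and Section 3 the recombination criterion. Section 4 treats pointwise likelihood ratio inequalities. Sections 5 and 6 apply the results to large deviations and to sums. Section 7 shows that the restrictions in the theorems cannot be removed, and Section 8 concludes. The proofs are collected in the appendices.

We use the following notation. Each $X_i$ takes values in a standard Borel space with a $\sigma$-finite reference measure, which is counting measure when we speak of a probability mass function (pmf). Densities and integrals refer to the product of these measures, and a distribution and its density are denoted by the same letter. A \emph{cut} is a subset $T$ of $\{1,\dots,n\}$, with complement $T^c$, and $x_T=(x_i)_{i\in T}$. The uniform distribution on the $2^n$ cuts is $U$, and $\oplus$ denotes symmetric difference. A density is \emph{$T$-split} if it makes $X_T$ and $X_{T^c}$ independent. We write $\ind$ for an indicator, $H$ for entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy, all with natural logarithms. The total correlation $\TC(\mu)$ is the relative entropy of $\mu$ from the product of its marginals. If $X$ has distribution $\mu$ and $W$ is another random variable, then $\mu_w$ is the conditional distribution of $X$ given $W=w$.

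\section{Likelihood Ratio Method with Product Alternatives}

In this section we define the loss caused by restricting to product alternatives, and relate it to a quantity that involves only two blocks of coordinates.

\subsection{The Loss}

For densities $\mu$ and $g$, put $\alpha(\mu,g)=\int\sqrt{\mu g}$ and
\[
\Delta(\mu)=-2\ln\sup_{g\ \rm product}\alpha(\mu,g).
\]
If $\mu=f\,\ind_{\sE}/p$ is the conditional density given $E$, then
\begin{equation}\label{pstar}
p_*:=\sup_{g\ \rm product}\Big(\int_{\sE}\sqrt{fg}\Big)^2=p\,e^{-\Delta(\mu)} .
\end{equation}
Thus $p_*$ is the best lower bound for $p$ that the Cauchy--Schwarz inequality gives from a product alternative, and $\Delta(\mu)$ is its logarithmic error. Section 5 shows that $\Delta(\mu)$ also governs the usual change-of-measure argument. We will use the standard identity
\begin{equation}\label{var}
-2\ln\alpha(\mu,g)=\min_\rho\,\{D(\rho\|\mu)+D(\rho\|g)\}.
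\end{equation}
It holds because the expression in braces equals $2D(\rho\|\sqrt{\mu g}/\alpha)-2\ln\alpha$ when $\alpha=\alpha(\mu,g)>0$.

\subsection{General Principle}

For $X$ with density $\mu$, define the information across a cut and its average by
\[
c_\mu(T)=I(X_T;X_{T^c}),\qquad b(\mu)=2^{-n}\sum_T c_\mu(T).
\]

\begin{theorem}\label{mix}
Let $X$ have an arbitrary density $\mu$.

(I): If $b(\mu)<\infty$, there are a random variable $W$, jointly distributed with $X$, and product densities $g_w$ such that
\[
I(X;W)\le 2\,b(\mu),\qquad \E\,D(\mu_W\|g_W)\le 3\,b(\mu).
\]

(II): Conversely, every random variable $W$ and every measurable family of product densities $g_w$ satisfy
\[
b(\mu)\le\max_T c_\mu(T)\le I(X;W)+\E\,D(\mu_W\|g_W).
\]

(III): With both infima taken over all densities $\rho$,
\[
\inf_\rho\,\{D(\rho\|\mu)+b(\rho)\}\;\le\;\Delta(\mu)\;\le\;\inf_\rho\,\{D(\rho\|\mu)+5\,b(\rho)\}\;\le\;5\,b(\mu).
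\]
\end{theorem}

The proof is in Appendix \ref{appmix}. By (I) and (II), the least total cost of representing $\mu$ as a mixture of nearly product distributions lies between $b(\mu)$ and $5b(\mu)$. The existence of a density is no restriction here. Indeed $\TC(\mu)\le\sum_i c_\mu(\{i\})$, so a distribution with $b(\mu)<\infty$ has a density with respect to the product of its marginals.

It is instructive to compare this with \cite[Theorem A]{Austin}. The dual total correlation is $\DTC(\mu)=H(X)-\sum_iH(X_i\mid X_{\{i\}^c})$ for finite alphabets, and the supremum over quantizations in general. Austin obtains a mixture with $I(X;W)\le\DTC(\mu)$ whose terms have mean normalized transportation distance at most $2(\DTC(\mu)/n)^{1/3}$ from products. For finite alphabets he also has a variant that applies in a wider range.

The inequality $H(X_T\mid X_{T^c})\ge\sum_{i\in T}H(X_i\mid X_{\{i\}^c})$ gives $b(\mu)\le\DTC(\mu)$. So, at the price of a factor $2$ in the information, Theorem \ref{mix} controls the terms in relative entropy. By Marton's inequality, recalled in Appendix \ref{appld}, their mean distance from products is then at most $(3\DTC(\mu)/2n)^{1/2}$ for all alphabets.

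The hypothesis is also much weaker. Take $m\ge2$ copies of one fair bit and, independently, $m$ fair bits conditioned on an even sum. Then $\TC=\DTC=m\ln2$, while $b\le2\ln2$.

\section{The Recombination Criterion}

In this section each coordinate takes at most $q$ values, where $q\ge2$. For a pmf $\mu$, define
\begin{equation}\label{phi}
\varphi(\mu)=2^{-n}\sum_T\sum_{x,y}\sqrt{\mu(x)\,\mu(y)\,\mu(x')\,\mu(y')},\qquad x'=(y_T,x_{T^c}),\quad y'=(x_T,y_{T^c}).
\end{equation}
A product pmf $f$ satisfies $f(x')f(y')=f(x)f(y)$. Hence, for $\mu=f\,\ind_{\sE}/p$,
\begin{equation}\label{swap}
\varphi(\mu)=\Pr\{X'\in\sE,\ Y'\in\sE\mid X\in\sE,\ Y\in\sE\},
\end{equation}
where $X,Y,T$ are independent with distributions $f,f,U$. Put
\[
\Psi(s)=15\,s\Big[3+\ln\Big(q+\frac{qn}s\Big)\Big]\quad\text{for }s>0,\qquad\Psi(0)=0 .
\]
This function is increasing.

\begin{theorem}\label{rec}
Let $\mu$ be any pmf on a product of $n$ sets with at most $q$ elements each, and let $s=-\ln\varphi(\mu)$. Then
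\[
\frac s2\le\Delta(\mu)\le\Psi(s).
\]
\end{theorem}

The proof is in Appendix \ref{apprec}. Inequality (\ref{intro}) follows from (\ref{pstar}) and (\ref{swap}).

The upper bound does not follow directly from Theorem \ref{mix}. A value $e^{-s}$ of $\varphi$ only shows that, for a small fraction of the cuts, a small part of $\mu$ is nearly split, and this part changes with the cut. Theorem \ref{mix} needs one part that is nearly split on average over all cuts. Two facts close the gap. First, $c_\mu$ is subadditive under symmetric difference. Second, if two independent cuts have relative entropy at most $s$ from $U$, then their symmetric difference can be made exactly uniform by changing at most $s$ coordinates on average. For a single such cut, of the order of $\sqrt{ns}$ changes may be needed.

\section{Likelihood Ratio Inequalities from Two Blocks}

We return to general spaces and consider inequalities of the form $f\le\Lambda g$ on most of an event. The density $f$ need not be a product.

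\begin{theorem}\label{lift}
Let $X$ have density $f$, and let $E=\{X\in\sE\}$ have probability $p>0$. Let $K\ge1$, $\delta\ge0$ and $0<\vep<1$.

(I): Suppose that for each cut $T$ there is a $T$-split density $g_T$, and that
\begin{equation}\label{two}
2^{-n}\sum_T\Pr\{f(X)>Kp\,g_T(X)\mid E\}\le\delta .
\end{equation}
Put $M=2^{28}K^{10}\vep^{-26}$. Then there are at most $M$ product densities $g_j$ such that
\[
\Pr\{f(X)>Mp\,\max_j g_j(X)\mid E\}\le2\delta+\vep .
\]

(II): Suppose in addition that all coordinates have the same space and reference measure, and that $f$ and $\sE$ are invariant under permutations of the coordinates. Then each $g_j$ can be taken to be the density of an i.i.d.\ sample.

(III): Conversely, suppose that $N$ product densities satisfy $\Pr\{f(X)>Np\max_jg_j(X)\mid E\}\le\delta$. Then (\ref{two}) holds with $K=N^3$.
\end{theorem}

The proof is in Appendix \ref{applift}. The number $M$ depends on neither $n$, $p$ nor the spaces. Thus a two-variable inequality, once verified across most cuts, yields an inequality with fully independent alternatives. We have not tried to optimize the exponents.

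\section{Consequences for Large Deviation Theory}

In this section we turn the preceding inequalities into necessary and sufficient conditions.

\subsection{Rare Events}

Consider a sequence of problems $(n,f,\sE)$ along which $L=\ln(1/p)\to\infty$, and let $\mu=f\,\ind_{\sE}/p$. We say that \emph{product alternatives are sharp} if there are product densities $g$, sets $F\subset\sE$ and numbers $t=o(L)$ such that
\begin{equation}\label{sharp}
\Big|\ln\frac fg+L\Big|\le t\ \text{ on }F,\qquad\int_Fg\ge e^{-t}.
\end{equation}
This is the situation in the proof of Cram\'er's lower bound and in \cite[Theorem 3(II)]{Chen}.

\begin{theorem}\label{ld}
(I): On arbitrary standard Borel spaces, product alternatives are sharp if and only if $\Delta(\mu)=o(L)$. This is in turn equivalent to $\inf_\rho\{D(\rho\|\mu)+b(\rho)\}=o(L)$.

(II): Let $f$ be a product pmf with at most $q$ values in each coordinate, and let $e^{-s}$ be the probability (\ref{swap}). Then $s=o(L)$ is necessary for sharpness, and $\Psi(s)=o(L)$ is sufficient. If $q$ is bounded and $n=O(L)$, then product alternatives are sharp if and only if $s=o(L)$.
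\end{theorem}

\subsection{The Naive Mean-Field Approximation}

Let $f$ be a positive product pmf with at most $q$ values in each coordinate. Let $h$ be a real function which changes by at most $\beta$ when one coordinate is changed. Let $\mu$ be the pmf proportional to $e^hf$. The error of the naive mean-field approximation is
\[
\gamma=\ln\E_f[e^h]-\max_{g\ \rm product}\{\E_g[h]-D(g\|f)\}.
\]
Let $X,Y,T$ be independent with distributions $\mu,\mu,U$, form $X',Y'$ as in (\ref{phi}), and put
\[
s=-\ln\E\exp\Big(\frac{h(X')+h(Y')-h(X)-h(Y)}2\Big).
\]

\begin{theorem}\label{mf}
Under these assumptions,
\[
\frac s2\le\gamma\le\Psi(s)+\beta\sqrt{n\Psi(s)/2}.
\]
In particular, if $q$ and $\beta$ are bounded, then $\gamma=o(n)$ if and only if $s=o(n)$.
\end{theorem}

Both theorems are proved in Appendix \ref{appld}.

\section{Sums of Independent Random Variables}

In this section we illustrate how little work is left once a problem has been reduced to two blocks. Let $X_1,\dots,X_n$ be independent, with sum $S_n$. We take their distributions as the reference measures, so that $f=1$.

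\begin{theorem}\label{sums}
(I): Let the $X_i$ be arbitrary real random variables, and let $E=\{S_n\ge z\}$ have probability $p>0$. Then (\ref{two}) holds with $\delta=0$ and $K=(1+\ln\frac1p)^2$. Moreover,
\[
p_*\le p\le\Big(1+\ln\frac1p\Big)^{10}p_*,\qquad p_*=\sup\Big(\E\Big[\ind_E\prod_{i=1}^nw_i(X_i)\Big]\Big)^2,
\]
where the supremum is over functions $w_i\ge0$ with $\E[w_i(X_i)^2]=1$.

(II): If the $X_i$ take values in $\{0,\dots,m\}^d$ and the density $\mu$ is a function of $S_n$, then $b(\mu)\le d\ln(nm+1)$.

(III): Suppose that the $X_i$ take values in $[-1,1]^d$ and that $\mu$ is proportional to $e^{h(S_n)}$, where $|h(u)-h(v)|\le\beta\|u-v\|_\infty$ for some $\beta>0$. Then $b(\mu)\le d\ln(2n\beta+2)+2$.
\end{theorem}

The proof is in Appendix \ref{appsums}. Assertion (I) needs no moments. Unlike the bound of \cite{HK} it is variational and not explicit, but it determines $\ln p$ with an error of order $\ln\ln(1/p)$. Assertion (II) applies to any event determined by the sum. Assertion (III) needs no convexity, so it covers low-rank Ising interactions of either sign.

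\section{Optimality of the Results}

\subsection{The Bounds of Theorem \ref{rec}}

Let $n=2m$ and $1\le k\le n/4$, and let $f$ be uniform on $\{0,\dots,q-1\}^n$. Let $\sE$ consist of the vectors with $x_{2j-1}=x_{2j}$ for all $j$ and exactly $k$ nonzero pairs. Two such vectors differ in at most $4k$ coordinates. None of these is exchanged with probability at least $16^{-k}$, so $s\le k\ln16$. For a product pmf $g$ with marginals $g_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{diag}
\sum_{x\in\sE}\sqrt{g(x)}\le\prod_{j=1}^m\sum_y\sqrt{g_{2j-1}(y)\,g_{2j}(y)}\le1 .
\end{equation}
Hence
\[
\Delta(\mu)\ge\ln|\sE|\ge k\ln\frac{(q-1)n}{2k}\ge\frac k3\ln\frac{qn}k .
\]
This is at least an absolute constant times $\Psi(s)$. So the logarithm in $\Psi$ is necessary, in its dependence on both $n$ and $q$.

For the lower bound, take $k$ blocks of at least two fair bits each, and require an even sum in each block. A block survives recombination with probability at most $\frac34$, so $s\ge k\ln\frac43$. The choice $g=f$ gives $\Delta(\mu)\le k\ln2$.

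\subsection{The Exceptional Set in Theorem \ref{lift}}

In the next two examples $E$ is the whole space.

The factor $2$ in $2\delta$ cannot be lowered. Let $n=2$ and $0<\delta<\frac12$. Give mass $1-2\delta$ to $(0,0)$ and mass $2\delta/m$ to each of $(1,1),\dots,(m,m)$. Take $g_T=f$ for the two trivial cuts and the point mass at $(0,0)$ for the other two. Then (\ref{two}) holds with $K=1$. As in (\ref{diag}), a product pmf satisfies $f\le Mg$ at no more than $\sqrt{Mm/(2\delta)}$ of the $m$ points. For fixed $M$ and $m\to\infty$, the mass left uncovered is therefore at least $2\delta-o(1)$.

The term $\vep$ cannot be removed either, and $M$ must grow at least linearly in $1/\vep$. Give mass $1-1/m$ to the zero vector, and mass $m^{-2}$ to each constant vector $(y,\dots,y)$ with $1\le y\le m$. On each side of a cut, give mass $\frac12$ to zero and mass $\frac1{2m}$ to each other constant. Then (\ref{two}) holds with $K=4$ and $\delta=0$. A product pmf satisfies $g(x)g(\tilde x)\le4^{-n}$ for distinct constant vectors $x,\tilde x$. For large $n$ it therefore satisfies $f\le Mg$ at no more than one of them. With $\vep=\frac1{2m}$, this forces $M\ge\frac1{4\vep}$.

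\section{Conclusion}

The accuracy of the LR method with product alternatives is decided by what happens across one random cut. On general spaces this holds with constants free of the dimension, both for mixtures and for pointwise inequalities on most of an event. On finite alphabets the loss of the best single alternative is determined, up to a necessary logarithm, by the probability that the event survives recombination. The results are structural. The alternatives are built from conditional distributions, and we do not claim that they can be computed efficiently.

\appendix

\section{Proof of Theorem \ref{mix}}\label{appmix}

We use the chain rule and the data processing inequality freely. We also use the fact that relative entropy and mutual information are increasing limits along refining finite quantizations that generate the $\sigma$-algebras (see \cite[Section 3]{Austin}). Let $X$ have density $\rho$, and let $Z$ be another random variable. The chain rule gives
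\begin{align}
&c_\rho(T)\le D(\rho\|g)\quad\text{for every $T$-split }g,\label{F1}\\
&\E\,D(\rho_Z\|\nu)=D(\rho\|\nu)+I(X;Z)\quad\text{for every density }\nu,\label{F2}\\
&c_\rho(T)\le\E\,c_{\rho_Z}(T)+I(X;Z).\label{F3}
\end{align}
For the last of these, note that $I(X_T;X_{T^c})\le I(X_T;Z)+I(X_T;X_{T^c}\mid Z)$.

Let $\tau(T)$ be the expected total correlation of the conditional distribution of $X_T$ given $X_{T^c}$, when $X$ has density $\mu$.

\begin{lemma}\label{pin}
$2^{-n}\sum_T\tau(T)\le b(\mu)$.
\end{lemma}

\begin{pf}
Suppose first that the alphabets are finite, and let $T$ have distribution $U$. Given that $i\in T$, the sets $T^c$ and $T\setminus\{i\}$ have the same distribution. Hence
\[
\E\sum_{i\in T}H(X_i\mid X_{T^c})=\E\sum_{i\in T}H(X_i\mid X_{T\setminus\{i\}})\le\E\,H(X_T),
\]
where the expectations are over $T$ and the inequality follows from the chain rule. Subtracting $\E\,H(X_T\mid X_{T^c})$ from both sides gives the claim.

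In general, let $X^{(k)}$ be refining coordinatewise finite quantizations that generate the $\sigma$-algebras. Let $\tau_{k,l}(T)$ be the expected total correlation of $X^{(k)}_T$ given $X^{(l)}_{T^c}$. For $k\le l$, data processing and the finite case give
\[
\E\,\tau_{k,l}(T)\le\E\,\tau_{l,l}(T)\le b(\mu).
\]
Let $l\to\infty$, using martingale convergence for the conditional entropies of finite variables. Then let $k\to\infty$, using monotone convergence.
\end{pf}

To prove (I), fix a cut $T$ and write $A=X_T$ and $B=X_{T^c}$, with marginal distributions $\mu^A$ and $\mu^B$. The numbers $c_\mu(T)$, $\tau(T)$ and $\tau(T^c)$ are finite, by hypothesis and by Lemma \ref{pin}. Let $j$ be the density of $\mu$ with respect to $\mu^A\otimes\mu^B$.

Given $X$, draw $B'$ from the conditional distribution of the second block given that the first equals $A$. Independently, draw $A'$ from the conditional distribution of the first block given that the second equals $B$. Put $W=(A',B')$. Both $(A,B')$ and $(A',B)$ have distribution $\mu$. With respect to $(\mu^A\otimes\mu^B)^{\otimes2}$, the density of $(A,B,A',B')$ is
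\[
j(a,b)\,j(a,b')\,j(a',b).
\]
Let $\zeta$ be the density of $W$ with respect to $\mu^A\otimes\mu^B$. Then $\E\ln\zeta(W)=I(A';B')$, which lies in $[0,c_\mu(T)]$ by data processing. Therefore
\begin{equation}\label{A1}
I(X;W)=\E\ln\frac{j(A,B')\,j(A',B)}{\zeta(W)}\le2c_\mu(T).
\end{equation}

For $w=(a',b')$, let $\nu_w$ be the product of two distributions: that of $A$ given $B=b'$, and that of $B$ given $A=a'$. Let $g_w$ be the product of the $n$ marginals of $\nu_w$. The density of $\mu_w$ with respect to $\nu_w$ is $j(a,b)/\zeta(w)$. The logarithm of $\nu_w/g_w$ is a function of $(a,b')$ plus a function of $(a',b)$, and these have expectations $\tau(T)$ and $\tau(T^c)$. Hence
\begin{equation}\label{A2}
\E\,D(\mu_W\|g_W)=c_\mu(T)-\E\ln\zeta(W)+\tau(T)+\tau(T^c)\le c_\mu(T)+\tau(T)+\tau(T^c).
\end{equation}
Now draw $T$ from $U$, independently of $X$, and include it in $W$. Averaging (\ref{A1}) and (\ref{A2}) and applying Lemma \ref{pin} proves (I).

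A product density is $T$-split for every $T$. So (II) follows from (\ref{F3}) and (\ref{F1}), and the first inequality of (III) follows from (\ref{var}) and (\ref{F1}).

For the second inequality of (III), apply (I) to a density $\rho$ with $b(\rho)<\infty$. By (\ref{var}) and (\ref{F2}),
\[
\Delta(\mu)\le\E\,[D(\rho_W\|\mu)+D(\rho_W\|g_W)]\le D(\rho\|\mu)+2b(\rho)+3b(\rho).
\]
The last inequality of (III) is the case $\rho=\mu$.

\section{Proof of Theorem \ref{rec}}\label{apprec}

We begin with three lemmas. The first holds on general spaces and is used again in Appendix \ref{applift}.

\begin{lemma}\label{key}
For each cut $S$, let $g_S$ be an $S$-split density. Let $X$ have density $\rho$, and let $Z=(S,S',T)$ be a triple of random cuts, jointly distributed with $X$. Assume that $T$ has distribution $U$ and is independent of $X$. Put $J=S\oplus S'\oplus T$. Then
\[
b(\rho)\le\E\,D(\rho_Z\|g_S)+\E\,D(\rho_Z\|g_{S'})+\E\,c_{\rho_Z}(J)+I(X;Z).
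\]
\end{lemma}

\begin{pf}
For any distribution on finite alphabets, the function $c(A)=H(X_A)+H(X_{A^c})-H(X)$ is nonnegative and submodular, and $c(A)=c(A^c)$. Hence, for all cuts $A$ and $B$,
\[
c(A\oplus B)\le c(A\setminus B)+c(B\setminus A)=c(A\cap B^c)+c(A\cup B^c)\le c(A)+c(B).
\]
By quantization, $c(A\oplus B)\le c(A)+c(B)$ holds on general spaces as well.

Given $T$, the density of $X$ is still $\rho$. Applying (\ref{F3}) conditionally on $T$ and averaging, we get
\[
b(\rho)\le\E\,c_{\rho_Z}(T)+I(X;Z\mid T)=\E\,c_{\rho_Z}(T)+I(X;Z).
\]
Since $T=S\oplus S'\oplus J$, we have $c_{\rho_Z}(T)\le c_{\rho_Z}(S)+c_{\rho_Z}(S')+c_{\rho_Z}(J)$. It remains to apply (\ref{F1}) to the first two terms.
\end{pf}

\begin{lemma}\label{couple}
Let $S$ and $S'$ be independent cuts with the same distribution $\pi$. With additional randomness, one can construct a cut $T$ with distribution $U$ such that
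\[
\E\,|S\oplus S'\oplus T|\le D(\pi\|U).
\]
\end{lemma}

\begin{pf}
Encode cuts as sign vectors, so that $\oplus$ becomes the coordinatewise product. Put $a_i=\E[S_i\mid S_1,\dots,S_{i-1}]$, and define $a_i'$ from $S'$ in the same way. The chain rule and Pinsker's inequality give $\sum_i\E\,a_i^2\le2D(\pi\|U)$.

Construct $T_1,T_2,\dots$ in order. Given the first $i-1$ coordinates of $S$, $S'$ and $T$, the sign $S_iS_i'$ has mean $m_i=a_ia_i'$. If it equals the sign of $m_i$, reverse it with probability $|m_i|/(1+|m_i|)$, using fresh randomness. Otherwise keep it. Call the result $T_i$.

Conditionally on the past, $T_i$ is a fair sign, and it differs from $S_iS_i'$ with probability $|m_i|/2$. So $T$ has distribution $U$, and the expected number of reversals is
\[
\frac12\sum_i\E|a_ia_i'|\le\frac12\sum_i\E\,a_i^2\le D(\pi\|U).
\]
\end{pf}

From now on the alphabets have at most $q$ elements. Let $\Delta_T$ be the minimum of $-2\ln\alpha(\mu,g)$ over $T$-split $g$, so that $0\le\Delta_T\le\Delta(\mu)<\infty$. Define $r\ge0$ by
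\[
e^{-r}=2^{-n}\sum_Te^{-\Delta_T}.
\]

\begin{lemma}\label{sing}
$r\le s\le2\Delta(\mu)$.
\end{lemma}

\begin{pf}
Arrange the numbers $\sqrt{\mu(x)}$ in a matrix $G$, with rows indexed by $x_T$ and columns by $x_{T^c}$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sum_k\sigma_k^2=1$. Since $G$ is nonnegative, $\sigma_1$ is the maximum of $u^\top Gv$ over nonnegative unit vectors. This says that $\sigma_1^2=e^{-\Delta_T}$.

The sum over $x,y$ in (\ref{phi}) equals $\mathrm{tr}\,[(GG^\top)^2]=\sum_k\sigma_k^4$. It is at most $\sigma_1^2=e^{-\Delta_T}$ and at least $\sigma_1^4\ge e^{-2\Delta(\mu)}$. Averaging over $T$ proves the lemma.
\end{pf}

Since $\Psi$ is increasing, it remains to show that $\Delta(\mu)\le\Psi(r)$. By (\ref{var}), for each cut $S$ there are an $S$-split pmf $g_S$ and a pmf $\rho^S$ with
\[
\Delta_S=D(\rho^S\|\mu)+D(\rho^S\|g_S).
\]
Draw $S$ with probability $\pi(S)=2^{-n}e^{r-\Delta_S}$, and then draw $X$ from $\rho^S$. Let $\rho$ be the distribution of $X$, and let $\pi_x$ be the distribution of $S$ given $X=x$. Put
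\[
u=D(\rho\|\mu),\qquad v=\E\,D(\pi_X\|U),\qquad w=\E\,D(\rho^S\|g_S).
\]
Expanding the relative entropy of $(X,S)$ from $\mu\otimes U$ in both orders gives
\[
u+v=D(\pi\|U)+\E\,D(\rho^S\|\mu).
\]
Also $D(\pi\|U)=r-\E\,\Delta_S$. Therefore
\begin{equation}\label{budget}
u+v+w=r .
\end{equation}
Moreover $I(X;S)=v-D(\pi\|U)\le v$.

Given $X$, draw $S'$ from $\pi_X$ independently of $S$, and construct $T$ by applying Lemma \ref{couple} to $\pi_X$. Then $T$ has distribution $U$ and is independent of $X$. The set $J=S\oplus S'\oplus T$ satisfies $d:=\E|J|\le v\le r$.

Let $d_i=\Pr\{i\in J\}$. By subadditivity of entropy and concavity,
\[
H(J)\le\sum_id_i\ln\frac e{d_i}\le d\ln\frac{en}d\le r+r\ln\Big(1+\frac nr\Big),
\]
with the usual conventions at zero. The triple $Z=(S,S',T)$ is a function of $(S,S',J)$, and $S,S'$ are conditionally independent given $X$. Hence
\[
I(X;Z)\le I(X;S)+I(X;S')+H(J)\le2v+H(J).
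\]
Applying (\ref{F2}) conditionally on $S$ gives
\[
\E\,D(\rho_Z\|g_S)=w+I(X;Z\mid S)\le w+I(X;Z).
\]
The same bound holds for $S'$, because $(X,S')$ and $(X,S)$ have the same distribution. Finally, $c_{\rho_Z}(J)\le|J|\ln q$.

Lemma \ref{key} now yields
\[
b(\rho)\le2w+3I(X;Z)+v\ln q\le2w+6v+3H(J)+r\ln q .
\]
By Theorem \ref{mix}(III) and (\ref{budget}),
\[
\Delta(\mu)\le u+5b(\rho)\le30r+15H(J)+5r\ln q\le45r+15r\ln\Big(1+\frac nr\Big)+5r\ln q\le\Psi(r).
\]
Theorem \ref{rec} follows.

\section{Proof of Theorem \ref{lift}}\label{applift}

For (I) and (II) we may assume that $2\delta+\vep<1$. Let $\mu=f\,\ind_{\sE}/p$ and $\eta=\vep/2$, so that $M=4K^{10}\eta^{-26}$. Define
\[
B_T=\{x:\mu(x)\le Kg_T(x)\},\qquad B=\Big\{x:U\{T:x\notin B_T\}\le\frac{1-\eta}2\Big\}.
\]
By (\ref{two}) and Markov's inequality, $\mu(B^c)\le2\delta/(1-\eta)\le2\delta+\eta$.

\begin{lemma}\label{step}
If $\mu(R)>2\delta+\vep$, there is a product density $g$ with $\int_R\sqrt{\mu g}>2/\sqrt M$. In the setting of (II), if $R$ is invariant under permutations, then $g$ can be taken to be i.i.d.
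\end{lemma}

\begin{pf}
We have $\mu(R\cap B)>\eta$. Let $\rho$ be $\mu$ conditioned on $R\cap B$, so that $\rho\le\mu/\eta$. Draw $X$ from $\rho$ and $T$ from $U$, independently. Since $X\in B$, the family of cuts
\[
\{S:\ X\in B_S\cap B_{S\oplus T}\}
\]
has $U$-measure at least $\eta$. Draw $S$ uniformly from this family, and put $S'=S\oplus T$ and $Z=(S,S',T)$.

Take $U\otimes U$ as the reference measure for $(S,T)$. The density of $(X,S,T)$ is at most $\rho(x)/\eta$. It vanishes unless $x\in B_S\cap B_{S'}$, so it is also at most $K\eta^{-2}\min\{g_S(x),g_{S'}(x)\}$. The chain rule therefore gives
\[
I(X;Z)\le\ln\frac1\eta,\qquad\E\,D(\rho_Z\|g_S)\le\ln\frac K{\eta^2},\qquad\E\,D(\rho_Z\|g_{S'})\le\ln\frac K{\eta^2}.
\]
Lemma \ref{key} applies with $J$ empty and shows that $b(\rho)\le\ln(K^2\eta^{-5})$. By Theorem \ref{mix}(III),
\[
\sup_{g\ \rm product}\int_R\sqrt{\mu g}\ \ge\ \sqrt{\mu(R\cap B)}\;e^{-5b(\rho)/2}\ >\ \frac{\eta^{13}}{K^5}=\frac2{\sqrt M}.
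\]

For the second assertion we use a theorem of Banach \cite{Banach}: a bounded symmetric $n$-linear form $\Gamma$ on a real Hilbert space has norm $\sup_{\|\psi\|=1}|\Gamma(\psi,\dots,\psi)|$. Apply it to
\[
\Gamma(\psi_1,\dots,\psi_n)=\int_R\sqrt{\mu(x)}\,\prod_i\psi_i(x_i)
\]
on the $L^2$ space of the common reference measure. The norm of $\Gamma$ is at most $1$, and we have just shown that it exceeds $2/\sqrt M$. So $g(x)=\prod_i\psi(x_i)^2$ has the required property for some unit vector $\psi$.
\end{pf}

Start with $R$ equal to the whole space. As long as $\mu(R)>2\delta+\vep$, take $g$ from Lemma \ref{step} and remove from $R$ the set $F=\{x\in R:\mu(x)\le Mg(x)\}$. On $R\setminus F$ we have $\sqrt{\mu g}\le\mu/\sqrt M$. Hence, by the Cauchy--Schwarz inequality,
\[
\sqrt{\mu(F)}\ge\int_F\sqrt{\mu g}>\frac1{\sqrt M}.
\]
Each step removes mass greater than $1/M$, so there are at most $M$ steps. This proves (I). In the setting of (II), the set $R$ remains invariant under permutations at every step, which proves (II).

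For (III), let $g_T(x)$ be the average of the $T$-marginals of the $g_j$ at $x_T$, multiplied by the average of their $T^c$-marginals at $x_{T^c}$. This density is $T$-split and satisfies $g_T\ge N^{-2}\max_jg_j$, which gives (\ref{two}) with $K=N^3$.

\section{Proofs of Theorems \ref{ld} and \ref{mf}}\label{appld}

Suppose that (\ref{sharp}) holds. Then $\mu\ge e^{-t}g$ on $F$, so $\alpha(\mu,g)\ge e^{-3t/2}$ and $\Delta(\mu)\le3t$.

Conversely, choose a product density $g$ with $\alpha(\mu,g)\ge a:=e^{-(\Delta(\mu)+1)/2}$. Let $F$ be the set where $\mu>0$ and $a^2/16\le\mu/g\le16/a^2$. Outside $F$ we have $\sqrt{\mu g}\le\frac a4(\mu+g)$. Hence $\int_F\sqrt{\mu g}\ge a/2$, and the Cauchy--Schwarz inequality gives $\int_Fg\ge a^2/4$. So (\ref{sharp}) holds with $t=\Delta(\mu)+1+\ln16$.

Together with Theorem \ref{mix}(III), this proves assertion (I) of Theorem \ref{ld}. Assertion (II) follows from Theorem \ref{rec}, because $s=o(L)$ implies $\Psi(s)=o(L)$ when $q$ is bounded and $n=O(L)$.

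For Theorem \ref{mf} we need Marton's inequality \cite{Marton}: if $g$ is a product, then any $\rho$ can be coupled with $g$ so that the expected number of differing coordinates is at most $\sqrt{nD(\rho\|g)/2}$.

Since $f$ is a product, the number $s$ of Theorem \ref{mf} equals $-\ln\varphi(\mu)$. For every pmf $\rho$,
\[
\ln\E_f[e^h]=\E_\rho[h]-D(\rho\|f)+D(\rho\|\mu).
\]
Thus $\gamma$ is the minimum of $D(g\|\mu)$ over product $g$. Taking $\rho=g$ in (\ref{var}) gives $\gamma\ge\Delta(\mu)\ge s/2$.

In the other direction, (\ref{var}) provides a pmf $\rho$ with $D(\rho\|\mu)+\TC(\rho)\le\Delta(\mu)$, since $\TC(\rho)\le D(\rho\|g)$ for every product $g$. Let $\bar\rho$ be the product of the marginals of $\rho$. Then $D(\bar\rho\|f)=D(\rho\|f)-\TC(\rho)\le D(\rho\|f)$, and so
\[
\gamma\le D(\rho\|\mu)+\E_\rho[h]-\E_{\bar\rho}[h]\le\Delta(\mu)+\beta\sqrt{n\Delta(\mu)/2}.
\]
Theorem \ref{rec} finishes the proof.

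\section{Proof of Theorem \ref{sums}}\label{appsums}

Fix a cut $T$ and write $\Sigma_T=\sum_{i\in T}X_i$. To prove (I), define
\[
a_T(x_T)=\max\Big\{p,\ \Pr\Big\{\Sigma_T\ge\sum_{i\in T}x_i\Big\}\Big\}.
\]
We claim that $a_T(x_T)\,a_{T^c}(x_{T^c})\le p$ whenever $\sum_ix_i\ge z$. This is clear if one factor equals $p$. Otherwise, by independence, the product is the probability of an event contained in $E$.

A tail function evaluated at its own random variable is stochastically at least uniform on $[0,1]$. Hence
\[
\E\Big[\frac1{a_T(X_T)}\Big]\le\int_0^1\frac{du}{\max\{p,u\}}=1+\ln\frac1p .
\]
Let $g_T$ be the density proportional to $1/(a_Ta_{T^c})$. It is $T$-split, and $1\le Kp\,g_T$ on $E$ with $K=(1+\ln\frac1p)^2$. This is (\ref{two}) with $\delta=0$. For the conditional density $\mu$, inequality (\ref{F1}) now gives $b(\mu)\le\ln K$. The bounds for $p$ follow from Theorem \ref{mix}(III) and (\ref{pstar}).

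In (II), the blocks $X_T$ and $X_{T^c}$ are independent under $\mu$ given $\Sigma_T$, which takes at most $(nm+1)^d$ values. Apply (\ref{F3}) with $Z=\Sigma_T$.

In (III), let $Z$ be the cell containing $\Sigma_T$ in a cubic grid of side $1/\beta$. It takes at most $(2n\beta+2)^d$ values. Within a cell, replacing $\Sigma_T$ by a corner of the cell changes $h(S_n)$ by at most $1$. Hence $\mu_Z$ is at most $e^2$ times a $T$-split density, and $c_{\mu_Z}(T)\le2$ by (\ref{F1}). Inequality (\ref{F3}) gives the assertion.

\end{document}
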